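\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\wW}{\widetilde{W}}

\begin{document}

\title{The Sharp Dimension Range and the Optimal Rate\\ of Hölder-Gauss Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hölder-Gauss approximations justify Gaussian critical values for multiscale change point statistics in the maximum norm. For i.i.d.\ errors in $\R^d$ with subgaussian components, Bastian, Tieplova, Dörnemann and Kutta proved such an approximation when $\log d$ grows like a small power, below $1/12$, of the sample size $N$. We find the exact condition. For a weight parameter $\beta\in[0,1/2)$, the approximation holds over the same class of errors if and only if
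\[
\log d=o\Big(\min\Big\{(N/\log N)^{1/3},\ (N\log N)^{\frac{1-2\beta}{2-2\beta}}\Big\}\Big).
\]
Thus the weights do not reduce the admissible dimension until $\beta$ exceeds $1/4$. We also prove a finite-sample error bound, and a matching lower bound once $\log d$ exceeds a fixed power of $\log N$. Beyond the threshold, the false alarm probability under Gaussian calibration can tend to one. The results cover open-ended monitoring and retrospective segmentation, with arbitrary correlation between components.
\end{abstract}

\section{Introduction}

In this paper, we determine how large the dimension $d$ of a time series may be before Gaussian critical values for Hölder-weighted change point statistics become invalid. These statistics form contrasts of block sums at all locations and all block lengths $h$, divide them by a multiple of $h^\beta$, and maximize over blocks and components. A larger $\beta\in[0,1/2)$ favors short blocks, so that changes are found sooner and located more precisely.

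Bastian, Tieplova, Dörnemann and Kutta \cite{BTDK} showed that the null distribution of such a statistic is asymptotically unchanged when the errors are replaced by Gaussian vectors with the same covariance. They call this a \emph{Hölder-Gauss approximation}. For i.i.d.\ errors with subgaussian components and sample size $N$, their main result \cite[Theorem 2.2]{BTDK} requires
\[
d=O(\exp(N^{C_1}))\qquad\text{for some}\qquad C_1<\frac{1-2\beta}{12-18\beta}.
\]
Their supplement states that the denominator can be lowered to $12-22\beta$ for sequential monitoring. We show that, under the same distributional assumptions, the necessary and sufficient condition is
\begin{equation}\label{e:range}
\log d=o(\Lambda_N),\qquad \Lambda_N:=\min\big\{(N/\log N)^{1/3},\,(N\log N)^{1/\gamma}\big\},\qquad \gamma:=\frac{2-2\beta}{1-2\beta}.
\end{equation}
The powers of $N$ that bound $\log d$ compare as follows.
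\begin{center}
\begin{tabular}{lcccc}
\toprule
$\beta$ & $0$ & $0.25$ & $0.4$ & $0.45$\\
\midrule
\cite{BTDK}, Theorem 2.2 & $1/12$ & $1/15$ & $1/24$ & $1/39$\\
\cite{BTDK}, supplement & $1/12$ & $1/13$ & $1/16$ & $1/21$\\
Sharp condition \eqref{e:range} & $1/3$ & $1/3$ & $1/6$ & $1/11$\\
\bottomrule
\end{tabular}
\end{center}

The two terms in $\Lambda_N$ have different origins. The first comes from blocks of length comparable to $N$. The second comes from short blocks and has a simple informal explanation. A subgaussian variable can have spikes of height about $\sqrt{\log N}$ with probability $N^{-2}$, and the covariance matrix hardly registers them. Among $d$ components with independent spikes, one will show a run of $h\asymp\log d/\log N$ of them. This run contributes about $N^{\beta-1/2}h^{1-\beta}\sqrt{\log N}$ to the statistic, which is of order one exactly when $\log d\asymp(N\log N)^{1/\gamma}$.

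The main work is to prove that nothing worse happens at intermediate lengths. A union bound over components is too crude for this. It assigns the size $\sqrt{\log d}$ to each standardized block sum, while the whole statistic may stay bounded if the components are strongly correlated. We instead bound block sums by the actual Gaussian width of the errors plus a Poisson-type term. The Hölder weight leaves room in the first of these terms, and we use that room to shrink the second. Our contributions are the following.
\begin{itemize}
\item[(I)] We prove that \eqref{e:range} is necessary and sufficient for the approximation of the open-ended detector. The approximation holds on the whole real line.
\item[(II)] We give a finite-sample error bound and show that its worst-case order is optimal whenever $\log d\ge\log^{\gamma+1}N$.
\item[(III)] We show that the false alarm probability can tend to one if $\log d/\Lambda_N\to\infty$, even for symmetric errors with known covariance.
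\item[(IV)] We obtain the same results for the segmentation statistic.
\end{itemize}

\noindent Section \ref{sec:mon} treats monitoring and Section \ref{sec:seg} treats segmentation. All proofs are in the Supplement.

\subsection{Related literature}

In fixed dimension, Hölder-weighted statistics are justified by the invariance principle of Lamperti \cite{Lam} and its extensions; see \cite{RS} for epidemic changes and \cite{Mies} for recent refinements. Monitoring against a training sample originates in \cite{CSW}. The detector of \cite{BTDK} combines the scan of \cite{Fre} with weights of the kind used in \cite{KD}. Maximum-norm monitoring over a finite horizon and in polynomial dimension is studied in \cite{GSHD}. The closest work to ours is \cite{BTDK}. From it we take the statistics, the error class, and the plan of separating short blocks, long blocks and the remote future. We know of no earlier necessary condition or optimal rate for these statistics in high dimensions.

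Gaussian approximation for the maximum of a high-dimensional sum was developed in \cite{CCK}, and \cite{BTDK} uses the variant in \cite{CWK}. Koike \cite{Koi} showed that the approximation can fail when $\log^3d\asymp N$. After progress in \cite{CCKK22,GZ,AL,LM}, the optimal bound for bounded summands with arbitrary covariance was obtained by Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK} and by He and Cheng \cite{HC}. We apply their theorem to long blocks. It gives no information on short blocks, where a single summand is too large relative to the standard deviation of the sum.

Truncation at a level depending on $N$ alone is also used in \cite[Corollary 2]{CCKK}. Symmetric examples with prescribed Gaussian width give lower bounds for a single bounded sum in \cite[Theorem 4]{CCKK}, and our example for long blocks is of a similar kind. Our bound for short blocks applies Talagrand's generic chaining \cite{Tal} to a Bennett-type inequality. As in \cite{Dir}, the chain starts at a level determined by the required confidence.

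\section{Statistical methodology: Sequential detection}\label{sec:mon}

We first recall the detector of \cite{BTDK}. We then give the sharp dimension range, the error bounds and their consequences for the level of the test.

\subsection{Model and method}

The observations are $X_n=\mu_n+\eps_n\in\R^d$, $n\ge1$, with deterministic means and centered errors. The mean is constant on the training sample $X_1,\dots,X_N$, and the null hypothesis $H_0$ says that it keeps this value forever. Let $\|\cdot\|$ be the maximum norm and fix $\beta\in[0,1/2)$. An alarm is raised as soon as
\[
\widehat\Gamma_N^\beta(k):=\max_{0\le\ell<k}\frac{N^{1/2}}{(k-\ell)^\beta(N+k)^{1-\beta}}
\Big\|\frac{k-\ell}{N}\sum_{n=1}^NX_n-\sum_{n=N+\ell+1}^{N+k}X_n\Big\|
\]
exceeds a threshold $q$. Component $j$ is flagged as changed once the detector computed from that component alone exceeds $q$.

Let $T_N$ be $\sup_{k\ge1}\widehat\Gamma_N^\beta(k)$ with $\eps_n$ in place of $X_n$. Under $H_0$ the means cancel, so this replacement has no effect. Let $\wT_N$ be the same supremum computed from i.i.d.\ centered Gaussian vectors $Z_n$ with the covariance of $\eps_1$. Writing $P$ for the law of $\eps_1$, we study
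\begin{equation}\label{e:rho}
\rho_N(P):=\sup_{x\in\R}\big|\PR(T_N\le x)-\PR(\wT_N\le x)\big|.
\end{equation}

\subsection{Theoretical analysis}

Let $\|Y\|_{\Psi_2}:=\inf\{s>0:\E\exp(Y^2/s^2)\le2\}$, and fix $K\ge2$.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}[label=(A-\arabic*)]
\item The vectors $\eps_1,\eps_2,\dots$ are i.i.d.\ and centered.
\item $\|\eps_{1,j}\|_{\Psi_2}\le K$ for all $j$.
\item $\E\eps_{1,j}^2\ge1$ for all $j$.
\end{enumerate}
\end{ass}

We denote the class of these laws on $\R^d$ by $\cP_d$. Note that (A-2) implies $\E\eps_{1,j}^2\le K^2$. After a common rescaling, which leaves $\rho_N$ unchanged, this is Assumption 2.1 of \cite{BTDK} without its condition on $d$. The error law in \cite{BTDK} may vary with $N$, and convergence along every sequence of laws is the same as uniform convergence over $\cP_d$.

\begin{theo}[Sharp Hölder-Gauss approximation]\label{thm:main}
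For any sequence of dimensions $d=d_N$,
\[
\lim_{N\to\infty}\sup_{P\in\cP_d}\rho_N(P)=0\qquad\text{if and only if}\qquad\log d=o(\Lambda_N).
\]
The condition remains necessary if, as in \cite{BTDK}, convergence is only required with the supremum in \eqref{e:rho} restricted to $x>x_0$, for each fixed $x_0>0$. If $\log d/\Lambda_N\to\infty$, then $\sup_{P\in\cP_d}\rho_N(P)\to1$.
\end{theo}

For large $N$, the minimum in \eqref{e:range} equals $(N/\log N)^{1/3}$ if $\beta\le1/4$ and $(N\log N)^{1/\gamma}$ if $\beta>1/4$.

Sufficiency follows from a finite-sample bound. From now on, $c$, $C$ and $N_0$ are positive constants that depend only on $\beta$ and $K$ and may change between occurrences. Put
\[
L:=\log(dN),\qquad g:=\E\|Z_1\|,\qquad\theta:=\frac{L^{1-\beta}}{(N\log N)^{1/2-\beta}}.
\]
The Gaussian width $g$ satisfies $c\le g\le C\sqrt L$. The quantity $\theta$ is the contribution of the run of spikes described in the Introduction.

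\begin{theo}\label{thm:upper}
For all $N\ge3$, $d\ge1$ and $P\in\cP_d$,
\begin{equation}\label{e:upper}
\rho_N(P)\le C\big(g+\log^{(\gamma+1)/2}N\big)L\sqrt{\frac{\log N}{N}}+\PR(\wT_N\le C\theta).
\end{equation}
The last term is at most $e\cdot\exp(-cN\log N/L^\gamma)$.
\end{theo}

Both terms are needed. To state this precisely, define for $a>0$
\[
\mathcal R_{N,d}(a):=\min\bigg\{1,\ \sqrt{\frac{\log^3d\,\log N}{N}}+\exp\Big(-a\,\frac{N\log N}{\log^\gamma d}\Big)\bigg\}.
\]

\begin{theo}[Optimal rate]\label{thm:rate}
If $N\ge N_0$ and $\log d\ge\log^{\gamma+1}N$, then
\[
c\,\mathcal R_{N,d}(C)\le\sup_{P\in\cP_d}\rho_N(P)\le C\,\mathcal R_{N,d}(c).
\]
\end{theo}

We turn to the test. Fix $\alpha\in(0,1)$ and let the threshold be the $(1-\alpha)$-quantile $q_{1-\alpha}$ of $\wT_N$.

\begin{cor}\label{cor:level}
For $P\in\cP_d$ we have $|\PR(T_N>q_{1-\alpha})-\alpha|\le\rho_N(P)$. Whatever changes occur, the probability of ever flagging an unchanged component is at most $\alpha+\rho_N(P)$. In particular, the test has asymptotic level $\alpha$ under \eqref{e:range}. If $\log d/\Lambda_N\to\infty$, there are symmetric laws in $\cP_d$ under which the false alarm probability tends to one.
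\end{cor}

The transition at $\beta=1/4$ disappears when the Gaussian width has maximal order.

\begin{cor}\label{cor:wide}
Let $P_N\in\cP_d$ satisfy $g\ge c_0\sqrt{\log d}$ for a fixed $c_0>0$. Then, for every $\beta\in[0,1/2)$, the condition $\log d=o((N/\log N)^{1/3})$ implies $\rho_N(P_N)\to0$.
\end{cor}

By Sudakov's inequality, this covers all errors whose pairwise correlations are bounded away from one.

\section{Statistical methodology: Segmentation}\label{sec:seg}

The same threshold governs the retrospective procedure of \cite{BTDK}.

\subsection{Model and method}

Now only $X_1,\dots,X_N$ are observed. We call $n$ a change point of component $j$ if $\mu_{n,j}\ne\mu_{n+1,j}$. For integers $1\le h\le n\le N-h$, consider the contrast
\begin{equation}\label{e:scan}
\frac{1}{N^{1/2-\beta}h^\beta}\Big(\sum_{i=n-h+1}^nX_i-\sum_{i=n+1}^{n+h}X_i\Big).
\end{equation}
The algorithm COMBI-SCAN of \cite{BTDK} reports the interval $\{n-h+1,\dots,n+h-1\}$ for component $j$ only if the $j$th entry of \eqref{e:scan} exceeds a threshold in absolute value. We use no other property of the algorithm. Let $T_N^{\rm seg}$ and $\wT_N^{\rm seg}$ be the maxima over $(n,h)$ of the norm of \eqref{e:scan}, computed from $(\eps_i)$ and from $(Z_i)$ respectively.

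\subsection{Theoretical analysis}

The next result sharpens \cite[Theorem 3.1]{BTDK}.

\begin{theo}\label{thm:seg}
Theorems \ref{thm:main}, \ref{thm:upper} and \ref{thm:rate} hold with $(T_N^{\rm seg},\wT_N^{\rm seg})$ in place of $(T_N,\wT_N)$.
\end{theo}

\begin{cor}\label{cor:seg}
Let Assumption \ref{ass} and \eqref{e:range} hold, and use the $(1-\alpha)$-quantile of $\wT_N^{\rm seg}$ as the threshold. With probability at least $1-\alpha-o(1)$, every reported interval contains a change point of its component.
\end{cor}

\subsection{Optimality and dependence}

Our lower bounds concern the worst case over $\cP_d$, and particular laws can behave much better. Theorem \ref{thm:main} applies to all sequences of dimensions, and Theorem \ref{thm:rate} covers every stretched-exponential one. For polynomial $d$, Theorem \ref{thm:upper} gives the rate $N^{-1/2}\log^{2+\gamma/2}N$. We do not claim that this power of the logarithm is optimal.

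As in the main theorem of \cite{BTDK}, the errors are independent over time and the Gaussian statistic uses the true covariance. We do not treat covariance estimation or serial dependence. For a single sum, an optimal bound under physical dependence is given in \cite{JPW}.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplement}\end{center}

\noindent Section \ref{app:upper} proves the upper bound, Section \ref{app:lower} constructs the examples for the lower bounds, and Section \ref{app:rest} deduces the remaining statements. The cited tools are stated in Section \ref{app:back}. The proofs of the three theorems treat monitoring and segmentation together, and so also prove Theorem \ref{thm:seg}.

Throughout, $N\ge3$, and ``large $N$'' means $N\ge N_0$. We abbreviate
\[
\eta:=\tfrac12-\beta,\qquad\kappa:=L\sqrt{\frac{\log N}{N}},\qquad G:=g+\sqrt{\log N}.
\]
Then $\gamma\eta=\eta+1/2$, and
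\begin{equation}\label{e:theta}
\theta=\sqrt L\Big(\frac{L}{N\log N}\Big)^\eta\ge\sqrt L\,N^{-\eta},\qquad\theta^{-1/\eta}=\frac{N\log N}{L^\gamma}.\tag{$*$}
\end{equation}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

A \emph{block} is a nonempty finite set of consecutive positive integers. For a block $I$ and a sequence of vectors $y=(y_n)$, put $S_I(y):=|I|^{-1/2}\sum_{n\in I}y_n$. Both statistics have the form
\[
T(y)=\sup_{t}\|V_t(y)\|,\qquad V_t(y)=a_tS_{I_t}(y)-b_tS_{J_t}(y),\qquad b_t=r_t^\eta\sqrt{N/n_t},
\]
with a countable index set, disjoint blocks $I_t,J_t$, and the following parameters.
\begin{center}\small
\begin{tabular}{lcccccc}
\toprule
& $t$ & $I_t$ & $J_t$ & $n_t$ & $r_t$ & $a_t$\\
\midrule
Monitoring & $(\ell,k)$ & $\{1,\dots,N\}$ & $\{N+\ell+1,\dots,N+k\}$ & $N+k$ & $\frac{k-\ell}{N+k}$ & $r_t^{1-\beta}$\\[3pt]
Segmentation & $(n,h)$ & $\{n-h+1,\dots,n\}$ & $\{n+1,\dots,n+h\}$ & $N$ & $h/N$ & $r_t^\eta$\\
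\bottomrule
\end{tabular}
\end{center}
We write $T=T(\eps)$ and $\wT=T(Z)$, and $V_{t,j}$ for the $j$th entry of $V_t$. Put $m_t:=\min\{|I_t|,|J_t|\}$ and $\tau_t:=(a_t^2+b_t^2)^{1/2}\le\sqrt2$. The vector $V_t(Z)$ has the law of $\tau_tZ_1$. Both statistics have the following properties.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $r_t\le a_t\le r_t^\eta$, $\ b_t\le r_t^\eta$, and $r_tN\le m_t\le|I_t|\le N$.
\item\label{S2} For each integer $1\le h\le N/2$ there is a family of $\lfloor N/(2h)\rfloor$ indices with $|J_t|=h$ and $b_t\ge(h/N)^\eta/2$. Its blocks $J_t$ are disjoint from each other and from all its blocks $I_t$.
\item\label{S3} Some index has $\tau_t\ge1/4$.
\end{enumerate}
Property \ref{S1} is read off the table. For \ref{S2}, take $(\ell,k)=((i-1)h,ih)$ in monitoring and $n=(2i-1)h$ in segmentation, with $1\le i\le N/(2h)$. For \ref{S3}, use \ref{S2} with $h=\lfloor N/2\rfloor\ge N/3$.

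The proof rests on four lemmas. The first gives a crude bound and disposes of the remote future.

\begin{lemma}\label{lem:crude}
Let $y_n$ be i.i.d.\ centered vectors of dimension at most $d$ whose entries have $\Psi_2$-norm at most $2K$. With probability at least $1-1/N$, the following hold together.
\begin{enumerate}[label=(\roman*)]
\item $\|S_I(y)\|\le C\sqrt L$ for all blocks $I\subset[1,N^3]$.
\item $\|V_t(y)\|\le Cr_t^\eta\sqrt L$ for all $t$.
\item In monitoring, $\sup_{t:\,n_t>N^3}\|V_t(y)\|\le\|V_{t_*}(y)\|+C\sqrt L/N$, where $t_*:=(0,N^3-N)$.
\end{enumerate}
\end{lemma}

Next we truncate at $u:=4K\sqrt{\log N}$. Define
\[
\eps'_{n,j}:=\eps_{n,j}1\{|\eps_{n,j}|\le u\}-\E\big[\eps_{n,j}1\{|\eps_{n,j}|\le u\}\big],\qquad\eps''_n:=\eps_n-\eps'_n.
\]
Then $\|\eps_n'\|\le2u$. Let $\sigma_j$ be the standard deviation of $\eps'_{1,j}$. Let $(Z_n',Z_n'')$ be i.i.d.\ centered Gaussian vectors in $\R^{2d}$ with the covariance of $(\eps_1',\eps_1'')$. We may take $Z_n=Z_n'+Z_n''$.

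\begin{lemma}\label{lem:trunc}
Let $N$ be large and $L\le\sqrt N$. Then $1/2\le\sigma_j\le K$ and $\E\|Z_1'\|\le g+1$. For each of $y=\eps''$ and $y=Z''$, with probability at least $1-1/N$,
\[
\|S_I(y)\|\le\frac{CL}{\sqrt{|I|\log N}}\qquad\text{for all blocks }I\subset[1,N^3].
\]
\end{lemma}

For $\delta\in[N^{-1/6},1/4]$, we divide the indices with $n_t\le N^3$ into short and long ones:
\[
\cT^-:=\{t:n_t\le N^3,\ m_t\le\delta N\},\qquad\cT^+:=\{t:n_t\le N^3,\ m_t>\delta N\}.
\]
The next lemma is the key estimate.

\begin{lemma}\label{lem:short}
Let $N$ be large and $L\le\sqrt N$. There is $C_*=C_*(\beta,K)$, not depending on $\delta$, such that for each of $y=\eps$ and $y=Z$, with probability at least $1-3/N$,
\[
\max_{t\in\cT^-}\|V_t(y)\|\le x_*:=C_*(\delta^\eta G+\theta+\kappa).
\]
\end{lemma}

The level $x_*$ need not be small. It suffices that $\wT$ rarely falls below it, which we check with the last lemma.

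\begin{lemma}\label{lem:tail}
The Gaussian statistic satisfies
\begin{enumerate}[label=(\alph*)]
\item $\PR(\wT\le x)\le4x$ for $x>0$;
\item $\PR(\wT\le g/8)\le\exp(-g^2/(8K^2))$;
\item $\PR(\wT\le x)\le e\cdot\exp(-cx^{-1/\eta})$ for $x\ge N^{-\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The bound on the last term of \eqref{e:upper} follows from Lemma \ref{lem:tail}(c) and \eqref{e:theta}. To prove \eqref{e:upper}, we may assume that $N$ is large and $L\le\sqrt N$, since otherwise $\kappa\ge c$ and the claim is trivial.

\medskip\noindent\textbf{Step 1: Long blocks.} For $t\in\cT^+$ and $j\le d$, put
\[
W_{t,j}:=\frac{V_{t,j}(\eps')}{\tau_t\sigma_j},\qquad\wW_{t,j}:=\frac{V_{t,j}(Z')}{\tau_t\sigma_j}.
\]
The vector $W$ has at most $dN^6$ entries, each of variance one. It is a sum over $n\le N^3$ of independent centered vectors of norm at most $4u/\sqrt{\delta N}$, because $m_t>\delta N$ and $\sigma_j\ge1/2$. The vector $\wW$ is Gaussian with the same covariance. For fixed $t$, the variable $\max_j|\wW_{t,j}|$ has mean at most $2(g+1)$. Lemma \ref{lem:iso}(ii) and a union bound over at most $N^6$ indices $t$ give $\E\|\wW\|\le CG$. Hence, by Lemma \ref{lem:clt},
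\begin{equation}\label{e:rect}
|\PR(W\in Q)-\PR(\wW\in Q)|\le CG\kappa/\sqrt\delta\qquad\text{for all rectangles }Q.
\end{equation}

\medskip\noindent\textbf{Step 2: Reduction to rectangles.} For $x,s\in\R$ define
\[
Q(x,s):=\big\{w:\ |w_{t,j}|\le x/(\tau_t\sigma_j)+s\ \text{ for all }t\in\cT^+,\ j\le d\big\}.
\]
Let $s_0:=C'\kappa/\sqrt\delta$ with a sufficiently large constant $C'$. Consider the event on which Lemmas \ref{lem:crude} and \ref{lem:short} apply to $\eps$ and Lemma \ref{lem:trunc} applies to $\eps''$. It has probability at least $1-5/N$. We claim that on this event, for all $x\ge x_*$,
\begin{equation}\label{e:sandwich}
W\in Q(x,-s_0)\quad\Longrightarrow\quad T\le x\quad\Longrightarrow\quad W\in Q(x,s_0).
\end{equation}
Lemma \ref{lem:trunc} gives $|V_{t,j}(\eps'')|\le\tau_t\sigma_js_0/2$ for $t\in\cT^+$, which proves the second implication. It also shows that $W\in Q(x,-s_0)$ implies
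\[
\|V_t(\eps)\|\le x-\tau_ts_0/4\qquad(t\in\cT^+).
\]
The indices in $\cT^-$ contribute at most $x_*\le x$. In monitoring, $t_*\in\cT^+$ and $\tau_{t_*}\ge1/2$. By Lemma \ref{lem:crude}(iii), the indices with $n_t>N^3$ therefore contribute at most $x-s_0/8+C\sqrt L/N\le x$. This proves \eqref{e:sandwich}. The three lemmas apply equally to $Z$ and $Z''$, so \eqref{e:sandwich} also holds for $(\wW,\wT)$ with probability at least $1-5/N$.

Lemma \ref{lem:anti}, applied to $(\wW,-\wW)$, gives
\[
\PR\big(\wW\in Q(x,s_0)\setminus Q(x,-s_0)\big)\le CGs_0.
\]
Combining this with \eqref{e:rect}, \eqref{e:sandwich} and $1/N\le\kappa$, we obtain
\[
\sup_{x\ge x_*}|\PR(T\le x)-\PR(\wT\le x)|\le CG\kappa/\sqrt\delta.
\]
For $x<x_*$, both probabilities lie between $0$ and $\PR(\wT\le x_*)+CG\kappa/\sqrt\delta$. Since $x_*$ is at most three times its largest summand, Lemma \ref{lem:tail}(a) yields
\begin{equation}\label{e:pre}
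\rho_N(P)\le CG\kappa/\sqrt\delta+\PR(\wT\le3C_*\delta^\eta G)+\PR(\wT\le3C_*\theta).
\end{equation}

\medskip\noindent\textbf{Step 3: Choice of $\delta$.} Suppose first that $g\ge3K\sqrt{\log N}$, so that $G\le2g$. Take a constant $\delta\le1/4$ with $6C_*\delta^\eta\le1/8$. The first term in \eqref{e:pre} is then at most $Cg\kappa$, and the second is at most $1/N$ by Lemma \ref{lem:tail}(b).

Otherwise $G\le4K\sqrt{\log N}$. Take $\delta=c_1(\log N)^{-\gamma}$, which is admissible for large $N$. Since $\gamma\eta=\eta+1/2$,
\[
3C_*\delta^\eta G\le12KC_*(c_1/\log N)^\eta.
\]
If the constant $c_1$ is small enough, Lemma \ref{lem:tail}(c) bounds the second term in \eqref{e:pre} by $e/N$. The first term is at most $C\kappa\log^{(\gamma+1)/2}N$. In both cases \eqref{e:upper} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:short}}

We need a maximal inequality with a free parameter $R$. Increasing $R$ enlarges the Gaussian term and reduces the Poisson-type term.

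\begin{lemma}\label{lem:chain}
Let $Y_1,\dots,Y_h$ be i.i.d.\ centered vectors in $\R^d$ with $\|Y_1\|\le M$ and $\max_j\E Y_{1,j}^2\le\sigma^2$. Let $w$ be the expected norm of a centered Gaussian vector with the covariance of $Y_1$. For $R>1$ and $s\ge1$, with probability at least $1-e^{-s}$,
\[
\Big\|\sum_{n=1}^hY_n\Big\|\le C\Big(R\sqrt h\,(w+\sigma\sqrt s)+\frac{M(s+\log d)}{\log R}\Big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\Delta(i,j):=(\E(Y_{1,i}-Y_{1,j})^2)^{1/2}$ and take the maps $\pi_k$ from Lemma \ref{lem:mm}. Let $k_0$ be the smallest $k\ge0$ with $2^k\ge s$, and let $k_1$ be the smallest $k\ge k_0$ with $2^{2^k}\ge d$. Then $2^{k_0}\le2s$ and $2^{k_1}\le C(s+\log d)$. We may replace $\pi_{k_1}$ by the identity. With $\Sigma_j:=\sum_{n\le h}Y_{n,j}$,
\[
\Sigma_j=\Sigma_{\pi_{k_0}(j)}+\sum_{k=k_0+1}^{k_1}\big(\Sigma_{\pi_k(j)}-\Sigma_{\pi_{k-1}(j)}\big).
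\]
As $j$ varies, at most $2^{2^{k+1}}$ different terms occur at level $k\in\{k_0,\dots,k_1\}$. Each is a sum of $h$ i.i.d.\ copies of a centered variable $Y$ with $|Y|\le2M$. For $\lambda_0=(\log R)/M$ we have $\E[Y^2e^{\lambda_0|Y|}]\le R^2\E Y^2$. By Lemma \ref{lem:scalar}, the term is bounded in absolute value by
\[
R\sqrt{2^{k+3}h\,\E Y^2}+2^{k+2}M/\log R,
\]
except with probability $2\exp(-2^{k+2})$. The total exceptional probability is at most
\[
2\sum_{k\ge k_0}\exp\big(-(4-2\log2)2^k\big)\le\exp(-2^{k_0})\le e^{-s}.
\]
At level $k_0$ we have $(\E Y^2)^{1/2}\le\sigma$. At level $k>k_0$ we have $(\E Y^2)^{1/2}\le\Delta(j,\pi_k(j))+\Delta(j,\pi_{k-1}(j))$. Summing over $k$ and using Lemma \ref{lem:mm} proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:short}]
The Gaussian sequence satisfies Assumption \ref{ass} with $2K$ in place of $K$ and has the same $g$. It is therefore enough to treat $y=\eps$. For $t\in\cT^-$, both blocks have length at most $N$, and \ref{S1} gives $a_t,b_t\le(m_t/N)^\eta$. So it suffices to show that
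\begin{equation}\label{e:goal}
\min\{\delta,h/N\}^\eta\,\|S_I(\eps)\|\le C(\delta^\eta G+\theta+\kappa)
\end{equation}
for all blocks $I\subset[1,N^3]$ of length $h\le N$.

There are at most $N^6$ such blocks. On each of them apply Lemma \ref{lem:chain} to $\eps'$, with $M=2u$, $s=7\log N$ and
\[
R=R_h:=\begin{cases}N^{\eta/6},&h\le N^{2/3},\\ e,&h>N^{2/3}.\end{cases}
\]
Add the bound for $\eps''$ from Lemma \ref{lem:trunc}, noting that $\log R_h\le\log N$. Together with Lemma \ref{lem:crude}(i), this shows that with probability at least $1-3/N$ all these blocks satisfy
\[
\|S_I(\eps)\|\le C\min\Big\{\sqrt L,\ R_hG+\frac{L\sqrt{\log N}}{\sqrt h\,\log R_h}\Big\}.
\]
We check \eqref{e:goal} in three ranges of $h$.

If $h\le L/\log N$, the left side of \eqref{e:goal} is at most $C(h/N)^\eta\sqrt L\le C\theta$ by \eqref{e:theta}.

If $L/\log N<h\le N^{2/3}$, it is at most
\[
C\Big(N^{-\eta/3}N^{\eta/6}G+\frac{L}{N^\eta h^\beta\sqrt{\log N}}\Big)\le C(\delta^\eta G+\theta),
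\]
because $\delta\ge N^{-1/6}$ and $h^\beta\ge(L/\log N)^\beta$.

If $h>N^{2/3}$, it is at most $C(\delta^\eta G+N^{-\eta}h^{-\beta}L\sqrt{\log N})$. For $\beta=0$ the second summand equals $\kappa$. For $\beta>0$ it equals
\[
\theta\Big(\frac{L}{h\log N}\Big)^\beta\log N\le\theta N^{-\beta/6}\log N\le C\theta,
\]
where we used $L\le\sqrt N$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:crude}, \ref{lem:trunc} and \ref{lem:tail}}

\begin{proof}[Proof of Lemma \ref{lem:crude}]
By Hoeffding's inequality for subgaussian variables \cite[Theorem 2.6.2]{Ver}, each entry of $S_I(y)$ exceeds $x$ in absolute value with probability at most $2e^{-cx^2}$. There are $n$ blocks with largest element $n$. Hence, for a suitable $C$,
\begin{equation}\label{e:union}
\PR\Big(\max_{I:\,\max I=n}\|S_I(y)\|>C\sqrt{\log(d(N\vee n))}\Big)\le2n(N\vee n)^{-5}.
\end{equation}
The sum over $n\ge1$ is at most $3N^{-3}\le1/N$. Outside these events, (i) holds, and
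\[
b_t\|S_{J_t}(y)\|\le Cr_t^\eta\sqrt{N\log(dn_t)/n_t}.
\]
Since $\log(dn)/n$ decreases for $n\ge3$, the right side is at most $Cr_t^\eta\sqrt L$. With (i) and \ref{S1}, this gives (ii).

For $n_t\ge N^3$, the right side is at most $C\sqrt L/N$. In monitoring, write $S:=S_{\{1,\dots,N\}}(y)$. For these indices we get $\|V_t(y)\|\le\|S\|+C\sqrt L/N$. Since $a_{t_*}\ge1-N^{-2}$, we also get $\|S\|\le\|V_{t_*}(y)\|+C\sqrt L/N$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Let $Y:=\eps_{1,j}1\{|\eps_{1,j}|>u\}$, so that $\eps''_{1,j}=Y-\E Y$. Put $\lambda_0:=u/(4K^2)=\sqrt{\log N}/K$. For $|x|>u$,
\[
x^2e^{\lambda_0|x|}\le4K^2e^{x^2/(2K^2)}\le4K^2e^{-u^2/(2K^2)}e^{x^2/K^2}.
\]
Thus $\E[Y^2e^{\lambda_0|Y|}]\le8K^2N^{-8}$. In particular, $\eps''_{1,j}$ and $Z''_{1,j}$ have standard deviation at most $CN^{-4}$. For large $N$ this gives $\sigma_j\ge1/2$ and $\E\|Z_1'\|\le g+CN^{-4}\sqrt L\le g+1$. Also $\sigma_j^2\le\E\eps_{1,j}^2\le K^2$.

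Apply Lemma \ref{lem:scalar} with $s=\log(2dN^7)\le8L$, and take a union bound over $d$ components and at most $N^6$ blocks. With probability at least $1-1/N$,
\[
\|S_I(\eps'')\|\le CN^{-4}\sqrt L+CL/\sqrt{|I|\log N}\qquad\text{for all blocks }I\subset[1,N^3].
\]
The second term dominates because $|I|\le N^3$. For $Z''$, the Gaussian tail bound gives the same statement with the first term alone.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
By \ref{S3}, $\PR(\wT\le x)\le\PR(\|Z_1\|\le4x)$. Part (a) follows because $Z_{1,1}$ has variance at least one. Part (b) follows from Lemma \ref{lem:iso}(ii).

For (c), put $z:=(2ex)^{1/\eta}\ge1/N$. We show that $\PR(\wT\le x)\le\exp(1-1/(4z))$, which is trivial if $z>1/4$. Otherwise $h:=\lceil Nz\rceil\le2Nz\le N/2$. The family in \ref{S2} has at least $1/(4z)-1$ members. Condition on all $Z_n$ outside its blocks $J_t$. The variables $V_{t,1}(Z)$ in the family are then independent and normal, with standard deviations at least $z^\eta/2=ex$. Whatever its conditional mean, each lies in $[-x,x]$ with probability at most $1/e$. Multiplying these bounds proves (c).
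\end{proof}

\section{Lower bounds}\label{app:lower}

In this section, $N$ is large and
\begin{equation}\label{e:drange}
\log^2N\le\log d\le\sqrt N.
\end{equation}
We bound the signed difference $\mathcal D(P,x):=\PR(\wT\le x)-\PR(T\le x)$ from below.

\begin{lemma}[Short blocks]\label{lem:low1}
There are a symmetric $P\in\cP_d$ and an $x\ge c\theta$ such that
\[
\mathcal D(P,x)\ge(1-2/N)\exp(-CN\log N/L^\gamma).
\]
\end{lemma}

\begin{lemma}[Long blocks]\label{lem:low2}
There are a symmetric $P\in\cP_d$ and an $x\ge1$ such that
\[
\mathcal D(P,x)\ge c\min\{1,\kappa\sqrt L\}.
\]
If $N\to\infty$ and $\kappa\sqrt L\to\infty$, they can be chosen so that $\mathcal D(P,x)\to1$.
\end{lemma}

Both lemmas use one family of laws. For $p\in(0,1/2)$, put $A:=\frac13\sqrt{\log(1/p)}$ and $v:=A\sqrt p\le1/2$. Let $\xi_{n,i}$ and $\zeta_{n,j}$ be standard normal. Let $\chi_{n,j}$ take each of the values $\pm A$ with probability $p/2$ and be zero otherwise. All these variables are independent. For $d_1d_2\le d$, define
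\begin{equation}\label{e:family}
\eps_{n,(i,j)}:=\sqrt{1-v^2}\,\xi_{n,i}+\chi_{n,j},\qquad Z_{n,(i,j)}:=\sqrt{1-v^2}\,\xi_{n,i}+v\zeta_{n,j},
\end{equation}
where $i\le d_1$ and $j\le d_2$. Repeat a component to reach dimension $d$.

The two vectors have the same covariance and unit variances. Since $\E\exp(9\chi_{n,j}^2)=2-p$, the entries of $\eps_n$ have $\Psi_2$-norm at most $\sqrt{8/3}+1/3<2$. So the law of $\eps_n$ is symmetric and belongs to $\cP_d$.

Put $U:=\sqrt{1-v^2}\,T(\xi)$. The triangle inequality gives $\wT\le U+vT(\zeta)$. By Lemma \ref{lem:crude}(ii), there is a constant $C_0$, not depending on $p$, with
\begin{equation}\label{e:gaussU}
\PR\big(\wT\le U+C_0v\sqrt L\ \big|\ \xi\big)\ge1-1/N.
\end{equation}

\subsection{Proof of Lemma \ref{lem:low1}}

Take $d_1=1$, $d_2=d$ and $p=N^{-2}$.

\medskip\noindent\textbf{Step 1: A run of spikes.} Let $h:=\lfloor\log d/(6\log N)\rfloor$. By \eqref{e:drange}, $1\le h\le N/2$ and $h\ge cL/\log N$. Fix one index $t$ from \ref{S2}. For each $j$, the probability that $\chi_{n,j}$ equals $A$ throughout $J_t$ and vanishes throughout $I_t$ is at least
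\[
(p/2)^h(1-p)^N\ge\tfrac12N^{-3h}\ge\tfrac12d^{-1/2}.
\]
The probability that it vanishes on both blocks is at least $1/2$. By independence over $j$, both patterns occur, in two different components, except with probability $2e^{-\sqrt d/2}$. The common Gaussian part cancels in the difference of these two entries of $V_t(\eps)$. This difference has absolute value
\[
b_tA\sqrt h\ge\tfrac12AN^{-\eta}h^{1-\beta}\ge c\theta.
\]
Hence, for $x:=c_2\theta$ with a small constant $c_2>0$,
\begin{equation}\label{e:run}
\PR(T\le x)\le2e^{-\sqrt d/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: A small ball bound.} We claim that the scalar sequence $\xi$ satisfies
\begin{equation}\label{e:ball}
\PR(T(\xi)\le y)\ge\exp(-Cy^{-1/\eta})\qquad\text{for all }y>0.
\end{equation}
Write $N^{-1/2}\sum_{m\le n}\xi_m=B(n/N)$ for a standard Brownian motion $B$. Let $H$ be its $\beta$-Hölder seminorm on $[0,1]$, as in Lemma \ref{lem:ball}. Let $2^{i\eta}H_i$ be its $\beta$-Hölder seminorm on $[2^i,2^{i+1}]$. Then $H,H_0,H_1,\dots$ are i.i.d.

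In segmentation, $T(\xi)\le2H$. In monitoring, $a_t|S_{I_t}(\xi)|\le H$. Moreover, with $z_1=1+\ell/N$ and $z_2=1+k/N$,
\[
b_t|S_{J_t}(\xi)|=\frac{|B(z_2)-B(z_1)|}{(z_2-z_1)^\beta z_2^{1-\beta}}\le z_2^{\beta-1}\sum_{i\ge0:\,2^i\le z_2}2^{i\eta}H_i\le\sum_{i\ge0}2^{-i/2}H_i.
\]
In both cases $T(\xi)\le2H+\sum_{i\ge0}2^{-i/2}H_i$. This is at most $y$ if $H\le y/10$ and $H_i\le2^{i/4}y/10$ for all $i$. Now \eqref{e:ball} follows from independence, Lemma \ref{lem:ball} and $\sum_i2^{-i/(4\eta)}<\infty$.

\medskip\noindent\textbf{Step 3: Conclusion.} We have $v\le\sqrt{\log N}/N$ and $\theta\ge\sqrt{L/N}$, so $C_0v\sqrt L\le x/2$ for large $N$. By \eqref{e:gaussU} and \eqref{e:ball},
\[
\PR(\wT\le x)\ge(1-1/N)\exp(-C\theta^{-1/\eta}).
\]
Since $\theta^{-1/\eta}\le N$ and $\sqrt d\ge N^{(\log N)/2}$, the right side of \eqref{e:run} is at most $N^{-1}\exp(-C\theta^{-1/\eta})$ for large $N$. The lemma follows from \eqref{e:theta}.\qed

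\subsection{Proof of Lemma \ref{lem:low2}}

Take $d_1=d_2=D:=\lfloor\sqrt d\rfloor$, so that $L/4\le\log D\le\sqrt N$. We show that the spikes shift the statistic by an amount of order $\kappa$, while $U$ fluctuates on a scale of at most $L^{-1/2}$.

\medskip\noindent\textbf{Step 1: Only long blocks determine $U$.} We have $\E\|\xi_1\|\ge c\sqrt L$. By Lemma \ref{lem:tail}(b), $T(\xi)\ge c\sqrt L$ except with probability $e^{-cL}\le1/N$. Comparison with Lemma \ref{lem:crude}(ii) gives a constant $r_0\in(0,1)$, not depending on $p$, such that with probability at least $1-2/N$,
\begin{equation}\label{e:local}
T(\xi)=\sup_{t:\,r_t\ge r_0}\|V_t(\xi)\|<\infty.
\end{equation}

\medskip\noindent\textbf{Step 2: The shift.} For a constant $\lambda\in(0,1/4)$, define
\[
m:=\Big\lfloor\frac{\log D}{2\log(4/(r_0\lambda))}\Big\rfloor,\qquad p:=\frac{\lambda m}{N},\qquad s:=\frac{r_0Am}{2\sqrt N}.
\]
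For large $N$ we have $1\le m\le r_0N$, $p\le N^{-1/2}$ and $L\le16m\log(4/(r_0\lambda))$. Therefore
\[
\frac{C_0v\sqrt L}{s}=\frac{2C_0}{r_0}\sqrt{\frac{\lambda L}{m}}\le\frac{8C_0}{r_0}\sqrt{\lambda\log(4/(r_0\lambda))}.
\]
Fix $\lambda$ so small that the right side is at most $1/4$. Then $m\ge cL$ and $A\ge c\sqrt{\log N}$, so $s\ge c\kappa$. By \eqref{e:gaussU},
\begin{equation}\label{e:shift1}
\PR(\wT\le U+s/4)\ge1-1/N.
\end{equation}

Now condition on a value of $\xi$ that satisfies \eqref{e:local}. Choose an index $t$ with $r_t\ge r_0$, a component $i$ and a sign $\omega$ such that $\omega\sqrt{1-v^2}\,V_{t,i}(\xi)\ge U-s$. For $j\le D$, let $E_j$ be the event that
\begin{itemize}
\item $\chi_{n,j}=\omega A$ for exactly $m$ indices $n\in I_t$ and $\chi_{n,j}=0$ for the other $n\in I_t$, and
\item $\omega\sum_{n\in J_t}\chi_{n,j}\le0$.
\end{itemize}
Given $\xi$, these events are independent. By symmetry and $r_0N\le|I_t|\le N$, each has conditional probability at least
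\[
\frac12\binom{|I_t|}{m}\Big(\frac p2\Big)^m(1-p)^N\ge\frac12\Big(\frac{r_0\lambda}{2}\Big)^me^{-2\lambda m}\ge\frac12\Big(\frac{r_0\lambda}{4}\Big)^m\ge\frac{1}{2\sqrt D}.
\]
On $E_j$, \ref{S1} gives $\omega V_{t,j}(\chi)\ge a_tAm/\sqrt{|I_t|}\ge2s$. The entry $(i,j)$ of $\omega V_t(\eps)$ is then at least $U+s$. The probability that no $E_j$ occurs is at most $e^{-\sqrt D/2}\le1/N$. Hence
\begin{equation}\label{e:shift2}
\PR(T\ge U+s)\ge1-3/N.
\end{equation}
From \eqref{e:shift1} and \eqref{e:shift2} we obtain, for every $y$,
\begin{equation}\label{e:gap}
\mathcal D(P,y+3s/4)\ge\PR(y\le U\le y+s/2)-4/N.
\end{equation}

\medskip\noindent\textbf{Step 3: Concentration of $U$.} The variable $T(\xi)$ is the maximum of $D$ independent copies of the statistic $T^{(1)}$ of one scalar standard normal sequence. Fix $M\ge1$, and let $\Phi$ be the standard normal distribution function. Define $z$ by $\Phi(z)=1-M/D$, and let $y_0$ be the smallest number with $\PR(T^{(1)}\le y_0)\ge\Phi(z)$. For $N$ large depending on $M$, we have $z\ge\sqrt{\log D}\ge\sqrt L/2$. By \ref{S3}, $y_0\ge z/4$.

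The definition of $y_0$ gives
\[
\PR(T(\xi)<y_0)\le(1-M/D)^D\le e^{-M}.
\]
For the upper tail, apply Lemma \ref{lem:iso}(i) with $\sigma=\sqrt2$, and use $1-\Phi(z+a)\le e^{-za}(1-\Phi(z))$ for $a\ge0$. With $a=2M/z$ this gives
\[
\PR(T(\xi)>y_0+3M/z)\le Me^{-2M}\le e^{-M}.
\]
So, with probability at least $1-2e^{-M}$, the variable $U$ lies in a fixed interval of length at most $6M/\sqrt L$. For large $N$ this interval is contained in $[1,\infty)$.

\medskip\noindent\textbf{Step 4: Conclusion.} For $M=1$, the interval has probability at least $1/4$. It is covered by $\lceil12/(s\sqrt L)\rceil$ closed intervals of length $s/2$ in $[1,\infty)$. One of them has probability at least $c\min\{1,\kappa\sqrt L\}$. Since $\kappa\sqrt L\ge N^{-1/2}$, the first claim follows from \eqref{e:gap}.

If $\kappa\sqrt L\to\infty$, then for each fixed $M$ a single interval of length $s/2$ eventually suffices. Thus $\liminf_N\sup_{x\ge1}\mathcal D(P,x)\ge1-2e^{-M}$ for every $M$, which proves the second claim.\qed

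\section{Proofs of Theorems \ref{thm:main}, \ref{thm:rate} and the corollaries}\label{app:rest}

Repeating a component changes neither $T$ nor $\wT$. A lower bound in one dimension therefore holds in every larger dimension. In the lower bounds below, we use this to replace $d$ by $\min\{d,\lfloor e^{\sqrt N}\rfloor\}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\log d=o(\Lambda_N)$, then also $L=o(\Lambda_N)$. Hence $L^3\log N/N\to0$ and $N\log N/L^\gamma\to\infty$. Since $g\le C\sqrt L$ and $L=o(N^{1/3})$, both terms in \eqref{e:upper} vanish uniformly over $\cP_d$.

Conversely, suppose that $\log d/\Lambda_N$ is bounded away from zero along a subsequence. As $\Lambda_N\le N^{1/3}$, this remains true after the replacement of $d$, and \eqref{e:drange} holds for large $N$ in the subsequence. If $\beta\le1/4$, then $\kappa\sqrt L=(L/\Lambda_N)^{3/2}$ and we apply Lemma \ref{lem:low2}. If $\beta>1/4$, then for large $N$
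\[
N\log N/L^\gamma=(\Lambda_N/L)^\gamma,\qquad\theta=(L/\Lambda_N)^{1-\beta},
\]
and we apply Lemma \ref{lem:low1}. In either case we obtain laws $P_N$ and points $x_N$ such that both $x_N$ and $\mathcal D(P_N,x_N)$ are bounded away from zero. This proves necessity in both formulations. If $\log d/\Lambda_N\to\infty$, the same lemmas give $\mathcal D(P_N,x_N)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Here $\log d\le L\le2\log d$ and $g+\log^{(\gamma+1)/2}N\le C\sqrt L$, so the upper bound follows from Theorem \ref{thm:upper}. If $\log d\le\sqrt N$, then \eqref{e:drange} holds, and we obtain the lower bound by averaging the bounds in Lemmas \ref{lem:low1} and \ref{lem:low2}. If $\log d>\sqrt N$, Lemma \ref{lem:low2} in dimension $\lfloor e^{\sqrt N}\rfloor$ gives $\sup_P\rho_N(P)\ge c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:level}]
We first check that $\wT_N$ has no atoms. By \eqref{e:union} and the Borel--Cantelli lemma, $\max_{t:\,n_t=n}b_t\|S_{J_t}(Z)\|\to0$ almost surely as $n\to\infty$. Hence the Gaussian detector at time $k$ converges to $\|S_{\{1,\dots,N\}}(Z)\|$. Its supremum equals either this limit or one of the variables $\|V_t(Z)\|$. None of these countably many variables has an atom.

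It follows that $\PR(\wT_N>q_{1-\alpha})=\alpha$, which gives the first claim. In an unchanged component the means cancel, so that component can only be flagged if $T_N>q_{1-\alpha}$.

If $\log d/\Lambda_N\to\infty$, take the symmetric laws and the points with $\mathcal D(P_N,x_N)\to1$ from the proof of Theorem \ref{thm:main}. Then $\PR(\wT_N\le x_N)\to1$, so $q_{1-\alpha}\le x_N$ eventually. Also $\PR(T_N>x_N)\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wide}]
The first term in \eqref{e:upper} vanishes as before. By \eqref{e:theta}, eventually $\theta\le N^{-2\eta/3}(\sqrt{\log d}+\sqrt{\log N})$, so $\theta/g\to0$. Along subsequences with bounded $g$, the last term in \eqref{e:upper} vanishes by Lemma \ref{lem:tail}(a). Along subsequences with $g\to\infty$, it vanishes by Lemma \ref{lem:tail}(b). Every subsequence has a further subsequence of one of these types.
\end{proof}

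\begin{proof}[Proof of Corollary \ref{cor:seg}]
If a reported interval contains no change point of its component, that component has constant mean on $\{n-h+1,\dots,n+h\}$. Its contrast \eqref{e:scan} then depends on the errors alone, so $T_N^{\rm seg}$ exceeds the threshold. By Theorem \ref{thm:seg}, this has probability at most $\alpha+o(1)$.
\end{proof}

\section{Background results}\label{app:back}

The constants in the first three lemmas are absolute.

\begin{lemma}[{\cite[Theorem 1]{CCKK}; \cite[Theorem 1.1]{HC}}]\label{lem:clt}
Let $W$ be a finite sum of independent centered vectors in $\R^p$, each of norm at most $b$ almost surely. Suppose that every entry of $W$ has variance one. Let $Y$ be centered Gaussian with the covariance of $W$, which may be singular. Then every axis-aligned rectangle $Q$ satisfies
\[
|\PR(W\in Q)-\PR(Y\in Q)|\le Cb\log(ep)\,\E\|Y\|.
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 3.1]{HC}}, Gaussian case]\label{lem:anti}
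Let $Y$ be a centered Gaussian vector with unit variances. For all real numbers $y_j$ and every interval $J$ of length $s$,
\[
\PR\big(\max_j(Y_j-y_j)\in J\big)\le4s\,\E\|Y\|.
\]
\end{lemma}

\begin{lemma}[{Majorizing measure theorem, \cite[Chapter 2]{Tal}}]\label{lem:mm}
Let $Y$ be a centered Gaussian vector in $\R^d$ and $\Delta(i,j):=(\E(Y_i-Y_j)^2)^{1/2}$. There are maps $\pi_k$, $k\ge0$, from $\{1,\dots,d\}$ to itself such that $\pi_k$ takes at most $2^{2^k}$ values and
\[
\max_j\sum_{k\ge0}2^{k/2}\Delta(j,\pi_k(j))\le C\,\E\|Y\|.
\]
\end{lemma}

\begin{lemma}[Gaussian isoperimetry and concentration, \cite{Bor,Led}]\label{lem:iso}
Let $Y^*$ be the almost surely finite supremum of countably many jointly Gaussian centered variables with variances at most $\sigma^2$. For $x\ge0$:
\begin{enumerate}[label=(\roman*)]
\item if $\PR(Y^*\le y)\ge\Phi(z)$, then $\PR(Y^*\le y+\sigma x)\ge\Phi(z+x)$;
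\item both $\PR(Y^*\ge\E Y^*+x)$ and $\PR(Y^*\le\E Y^*-x)$ are at most $e^{-x^2/(2\sigma^2)}$.
\end{enumerate}
Suprema of absolute values are covered by including both signs.
\end{lemma}

\begin{lemma}\label{lem:ball}
Let $B$ be a standard Brownian motion and $H:=\sup_{0\le s<t\le1}|B(t)-B(s)|/(t-s)^\beta$. Then
\[
\PR(H\le y)\ge\exp\big(-Cy^{-2/(1-2\beta)}\big)\qquad\text{for all }y>0.
\]
\end{lemma}

\begin{proof}
For small $y$, this is the small ball estimate of \cite{BR} if $\beta>0$. If $\beta=0$, it follows from that of \cite{Chung} and $H\le2\sup_{t\le1}|B(t)|$. For large $y$ it follows from Markov's inequality, since $H$ has moments of all orders. Intermediate values are covered by monotonicity after enlarging $C$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $Y_1,\dots,Y_h$ be i.i.d.\ real variables with $\E[Y_1^2e^{\lambda_0|Y_1|}]\le\nu^2$ for some $\lambda_0>0$. For $s>0$,
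\[
\PR\Big(\Big|\sum_{n=1}^h(Y_n-\E Y_n)\Big|>\nu\sqrt{2hs}+s/\lambda_0\Big)\le2e^{-s}.
\]
\end{lemma}

\begin{proof}
We may assume $\nu>0$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ gives $\E e^{\lambda(Y_1-\E Y_1)}\le e^{\lambda^2\nu^2/2}$ for $|\lambda|\le\lambda_0$. For $0<\lambda\le\lambda_0$, each tail beyond $\lambda h\nu^2/2+s/\lambda$ therefore has probability at most $e^{-s}$. Take $\lambda=\min\{\lambda_0,\sqrt{2s/(h\nu^2)}\}$.
\end{proof}

\end{document}
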